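\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\apphead}[1]{\bigskip\noindent\textbf{\emph{#1}}\par\nobreak\smallskip}

\begin{document}

\begin{center}
{\large\bf WHICH TWO-LEVEL FACTORIAL EXPERIMENTS WITH BINARY\\[2pt]
RESPONSE HAVE ANALYTIC D-OPTIMAL DESIGNS?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
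\begin{center}\emph{Abstract:}\end{center}
\noindent We determine all models on a finite set of design points whose locally D-optimal allocation can be written in radicals of the weights. Such a formula exists if and only if the model splits into independent blocks with at most three parameters each. Every other model has rational weights at which the optimal allocation is unique and not expressible by radicals. For two-level experiments, complete or fractional, the classification is the same when the weights are required to come from the logit, probit, log-log or complementary log-log link. Among hierarchical models for the $2^k$ experiment, formulas exist only for the full model and for the model that omits exactly the effects containing one given pair of factors.

\medskip\noindent\emph{Key words and phrases:} Generalized linear model, factorial design, D-optimality, analytic solution, Galois group, monodromy.
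\end{quotation}

\section{Introduction}

When a factorial experiment has a binary response, its design points carry unequal amounts of information, and the best allocation of units is usually not uniform. Once parameter values are assumed, as in Chernoff (1953), each point has a known weight, and the D-optimal allocation is a function of these weights. This paper asks for which models that function has a closed form.

Mandal, Yang and Majumdar (2010) studied the $2^2$ main-effects model. Their Theorems 3.1 and 3.2 give the optimal design when it is saturated and when two of the four weights coincide. Tong, Volkmer and Yang (2014) completed the $2^2$ case by solving a quartic, and extended the solution to any four design points of two factors. For $n$ points and $n-1$ parameters they reduced the problem to one equation, to be solved numerically. For the $2^k$ experiment, Yang, Mandal and Majumdar (2016) gave optimality conditions, including one for saturated designs, and numerical algorithms. These results leave open which larger models have formulas.

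We answer this for every model matrix. Formulas exist for three parameters and any number of design points, and hence for models assembled from independent pieces of that size. Our main result is that they exist for no other model. In a $2^k$ experiment the weights are tied together by a small number of regression coefficients, so one might still hope for a formula valid at just those weights that a link function can produce. We exclude this for the four standard links, every fraction and every choice of effects.

Related equations arise in Gaussian maximum likelihood estimation. The degrees in our three-parameter formulas are those familiar for $3\times3$ linear concentration models (Sturmfels and Uhler (2010)). The converse rests on two polynomial systems, with $2^{n-1}-n$ and $6$ solutions. These counts are known from Cox, Misra and Semnani (2024) and Am\'endola, Coons, Grosdos and R\"ottger (2026), where the systems belong to a cycle and to the graph $K_{2,3}$. What we need is information on their Galois groups, under the constraints imposed by a link, and a proof that one of the two systems governs the optimal design somewhere in every remaining model. Galois theory was used to exclude formulas in geometric optimization by Bajaj (1988).

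Section 2 fixes the notation. Arbitrary weights are treated in section 3 and weights generated by a link in section 4. Section 5 lists the solvable $2^k$ models, and section 6 has some closing remarks. The proofs are in the appendix.

\section{Preliminary Setup}

Let $X$ be an $N\times q$ model matrix of rank $q$, with rational entries and nonzero rows $x_1^\top,\ldots,x_N^\top$. Point $i$ has weight $w_i>0$, and $v_i=1/w_i$. A design is a probability vector $\bp$. It is \emph{D-optimal} if it maximizes the determinant of $M=\sum_ip_iw_ix_ix_i^\top$. The optimal $M$ is unique. Put $\Sigma=(qM)^{-1}$. By the equivalence theorem of Kiefer and Wolfowitz (1960), a design with nonsingular $M$ is D-optimal if and only if
\begin{equation}\label{kw}
x_i^\top\Sigma x_i\le v_i\quad\text{for all } i,\qquad\text{with equality whenever }p_i>0.
\end{equation}

For a binary response with mean $\mu$ and linear predictor $\eta_i=x_i^\top\beta$, we have $v_i=v(\eta_i)$, where $v=\mu(1-\mu)/(d\mu/d\eta)^2$. For the logit, probit and complementary log-log links, $v(\eta)$ equals
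\begin{equation}\label{links}
2+2\cosh\eta,\qquad 2\pi e^{\eta^2}\Phi(\eta)\Phi(-\eta),\qquad e^{-2\eta}\{\exp(e^\eta)-1\},
\end{equation}
respectively. For the log-log link, replace $\eta$ by $-\eta$ in the last expression.

A set of rows is \emph{connected} if it cannot be divided into two nonempty parts whose linear spans meet only in $0$. The rows of $X$ have a unique partition into connected sets whose spans form a direct sum (Oxley (2011), Chapter 4). We call these sets the \emph{blocks} of $X$. After a rational change of parameters, different blocks involve different parameters, and the determinant of $M$ factors. A design is therefore D-optimal exactly when it gives total mass $r/q$ to each block of rank $r$ and is D-optimal within each block.

A number is \emph{expressible by radicals} if it is obtained from rational numbers by arithmetic operations and extraction of complex roots. We say that $X$ has an \emph{analytic solution} if there is a finite list of expressions, built in this way from rational numbers and $w_1,\ldots,w_N$, such that for every $\bw$ one of them gives a D-optimal design.

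\section{D-Optimal Designs with Arbitrary Weights}

\subsection{Analytic solutions for three parameters}

Write
\[
Q(t;A,B)=t^2-2(A+B)t+(A-B)^2 ,
\]
a quadratic with roots $(\sqrt A\pm\sqrt B)^2$.

\begin{theorem}\label{thm:pos}
Suppose $q\le3$, with $N$ and $\bw$ arbitrary. There is a D-optimal design whose support $S$ has linearly independent matrices $x_ix_i^\top$, $i\in S$. It is given by one of the following.
\begin{enumerate}
\item[(a)] If $|S|=q$, then $p_i=1/q$ on $S$.
\item[(b)] If $|S|=q(q+1)/2$, then $\Sigma$ is the unique symmetric solution of the linear equations $x_i^\top\Sigma x_i=v_i$, $i\in S$.
\item[(c)] If $q=3$ and $|S|=5$, these equations define a line $\Sigma_0+t\Sigma_1$, and $\Sigma$ corresponds to a root of $\frac{d}{dt}\det(\Sigma_0+t\Sigma_1)$, a nonzero polynomial of degree at most two.
\item[(d)] If $q=3$ and $S=\{1,2,3,4\}$, let $\sum c_ix_i=0$ be the linear relation on $S$ and put $a_i=c_i^2v_i$. If some $c_i=0$, then $p_i=1/3$ and the other three points share mass $2/3$ according to (b) with $q=2$. Otherwise let $R(t)=Q(t;a_1,a_2)Q(t;a_3,a_4)$, and let $t$ be the unique real root of the quartic $tR'(t)-R(t)$ at which both factors of $R$ are negative. Then
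\[
p_i=\frac{2a_i(a_i-a_j-t)}{3\,Q(t;a_i,a_j)}\qquad\text{for }\{i,j\}=\{1,2\}\text{ or }\{3,4\}.
\]
\end{enumerate}
In (b) and (c), $\bp$ is found from the linear equations $q\sum_{i\in S}p_iw_ix_ix_i^\top=\Sigma^{-1}$.
\end{theorem}

The theorem provides finitely many candidates, and (\ref{kw}) identifies the optimal ones. Part (d) is a shorter form of the four-point solution of Tong, Volkmer and Yang (2014). For the $2^2$ experiment with $v=(1,2,3,4)$, the quartic is $3t^4-40t^3+86t^2-1$, the root is $t\approx2.689$, and $\bp\approx(0.311,0.285,0.251,0.153)$.

\subsection{The classification}

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Every block of $X$ has rank at most three.
\item[(b)] $X$ has an analytic solution.
\item[(c)] For every positive rational $\bw$, some D-optimal design has all its proportions expressible by radicals.
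\end{enumerate}
If they fail, there is a nonempty open set of weights on which the D-optimal design is unique, and in which the rational $\bw$ violating (c) are dense.
\end{theorem}

Statement (c) concerns one weight vector at a time. Thus no division into cases, however fine, can produce a formula when (a) fails. For $n$ points and $n-1$ parameters we can say more.

\begin{corollary}\label{cor:circuit}
Suppose $X$ is $n\times(n-1)$ with $n\ge4$, and its rows satisfy $\sum c_ix_i=0$ with all $c_i\ne0$. Put $a_i=c_i^2v_i$. For a dense set of rational weights in the region $2\max_ia_i<\sum_ia_i$, the optimal proportions generate a number field of degree $2^{n-1}-n$ whose Galois group is the full symmetric group of that degree.
\end{corollary}

For the $2^k$ model omitting only the $k$-factor interaction, this degree is $4$, $120$ and $32752$ for $k=2,3,4$. In particular, the numerical step of Tong, Volkmer and Yang (2014) cannot be replaced by radicals when $n\ge5$.

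\section{Weights Generated by a Link Function}

The vectors $(v(x_i^\top\beta))_i$ form a set of dimension at most $q$, which may miss the open set in Theorem~\ref{thm:main}. Even where the two meet, the equations could simplify on the smaller set. The next theorem shows that for factorial experiments neither possibility leads to a new formula.

Call $X$ a \emph{two-level matrix} if its entries are $\pm1$, its first column consists of ones, and its rows are distinct. This covers every model with intercept on every regular or nonregular fraction, because equal rows have equal weights and can be merged.

\begin{theorem}\label{thm:link}
Let $X$ be a two-level matrix with a block of rank at least four, and let the link be logit, probit, log-log or complementary log-log. There is a nonempty open set $\mathcal U\subset\R^q$ on which the locally D-optimal design $\bp(\beta)$ is unique and has the following properties.
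\begin{enumerate}
\item[(a)] Any expression built by arithmetic operations and extraction of roots from functions of $\beta$ that are meromorphic on $\C^q$ agrees with $\bp(\beta)$ on at most a Lebesgue null subset of $\mathcal U$.
\item[(b)] For the logit link, there is a dense subset of $\mathcal U$ on which all $e^{\beta_j}$ are rational and some proportion $p_i(\beta)$ is not expressible by radicals.
\end{enumerate}
\end{theorem}

The ingredients allowed in (a) include arbitrary constants, the coefficients $\beta_j$, their exponentials, the success probabilities and the weights. In (b), all success probabilities and all weights are rational.

\section{General Case: $2^k$ Experiment}

Identify a factorial effect with a subset of $\{1,\ldots,k\}$, the intercept being the empty set. The effects form a group under symmetric difference, which we write as a product. A model is a set $E$ of $q$ effects containing the intercept. Let $H=\{h:hE=E\}$.

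\begin{theorem}\label{thm:2k}
For the complete $2^k$ experiment, the model $E$ has an analytic solution if and only if $q\le3|H|$. Otherwise Theorem~\ref{thm:link} applies, after equal rows are merged.
\end{theorem}

A model is \emph{hierarchical} if it contains all subsets of each of its effects.

\begin{corollary}\label{cor:hier}
A hierarchical model containing all $k$ main effects has an analytic solution if and only if it is the full model or, for some pair of factors, it omits exactly the effects containing both.
\end{corollary}

For example, among the models consisting of all effects of order at most $m$, with $1\le m<k$, only the $2^2$ main-effects model has an analytic solution. For $k=3$, the main effects with two of the two-factor interactions give a solvable model. With none, one or all three of these interactions they do not.

\section{Discussion}

The quartic of the $2^2$ experiment marks the limit of what radicals can do. The only unsaturated hierarchical models in Corollary~\ref{cor:hier} fit a separate $2^2$ main-effects model at each setting of the other factors. In all other unsaturated cases the numerical methods now in use cannot be replaced by formulas in radicals.

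This does not exclude formulas on part of the parameter space, such as the region where a saturated design is optimal. Also, Theorem~\ref{thm:main} holds for any finite design space, whereas the proof of Theorem~\ref{thm:link} uses the geometry of the cube. We do not know whether the latter extends to arbitrary sets of quantitative factor levels.

\section*{\centering Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\apphead{1. Two systems of equations}

A \emph{circuit} is a minimal dependent set of rows $x_1,\ldots,x_n$. Its relation $\sum c_ix_i=0$ is unique up to scale and has no zero coefficient. We put $a_i=c_i^2v_i$.

\begin{lemma}\label{lem:circ}
Let $X$ be a circuit with $n\ge4$ and let $\bp$ be D-optimal. If $2\max a_i<\sum a_i$, then all $p_i>0$. If all $p_i>0$, the numbers $u_i=1-(n-1)p_i$ satisfy
\begin{equation}\label{circ}
u_i(1-u_i)=\rho_i\,\sigma(1-\sigma)\quad(i<n),\qquad \sigma=\sum_{i<n}u_i,\quad \rho_i=a_i/a_n,
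\end{equation}
and $(u_1,\ldots,u_{n-1})$ is neither zero nor a unit coordinate vector.
\end{lemma}

\pf This is essentially Lemma 5 and equation (18) of Tong, Volkmer and Yang (2014); we include a proof. If $p_i=0$, the other rows form a basis that is orthogonal for $\Sigma$, and (\ref{kw}) gives $\sum_{j\ne i}a_j\le a_i$.

Now let all $z_i=(n-1)p_iw_i$ be positive. By (\ref{kw}), the orthogonal projection onto the column space of $\operatorname{diag}(\sqrt{z_i})X$ has diagonal entries $(n-1)p_i$. Its kernel is spanned by $(c_i/\sqrt{z_i})_i$. So $u_i=\lambda c_i^2/z_i$ for a constant $\lambda$, and $u_i(1-u_i)=\lambda a_i$. Since $u_n=1-\sigma$, (\ref{circ}) follows. The last claim holds because $u_i<1$ for all $i\le n$. \done

We call the $n$ excluded solutions of (\ref{circ}) \emph{trivial}.

A \emph{system of $m$ pairs} consists of rows $x_i,y_i$, $i\le m$, of total rank $m+1$, such that $k_ix_i+l_iy_i=d$ for one vector $d\neq0$ and nonzero scalars $k_i,l_i$. Put $A_i=k_i^2v_{x_i}$, $B_i=l_i^2v_{y_i}$, $Q_i(t)=Q(t;A_i,B_i)$ and $R=\prod_iQ_i$.

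\begin{lemma}\label{lem:pairs}
For any $X$ and any D-optimal design with support $S$, the matrix $\Sigma$ is the unique maximizer of $\det\Gamma$ among positive definite $\Gamma$ with $x^\top\Gamma x=v_x$ for $x\in S$. If $X$ is a system of $m$ pairs and $S$ contains all its rows, then $t=d^\top\Sigma d$ is the unique real root of
\begin{equation}\label{pairs}
f(t)=tR'(t)-(m-1)R(t)
\end{equation}
with all $Q_i(t)<0$, and $(m+1)p_{x_i}=2A_i(A_i-B_i-t)/Q_i(t)$.
\end{lemma}

\pf Each such $\Gamma$ has $\operatorname{tr}(\Sigma^{-1}\Gamma)=q$. The inequality of arithmetic and geometric means gives the first claim.

For the second, rescale the rows and weights so that $k_i=l_i=1$. Regard $\Gamma$ as an inner product and put $t=d^\top\Gamma d$. The constraints say that, with $\theta_i=(t+A_i-B_i)/(2t)$, the vector $x_i-\theta_id$ is orthogonal to $d$ and has squared length $h_i=-Q_i(t)/(4t)$. The inner products between these $m$ vectors are free. By Hadamard's inequality, the maximal determinant for given $t$ is a constant times $t\prod h_i$, attained when they are orthogonal. Its logarithm is strictly concave on the interval where all $Q_i<0$, being a partial maximum of $\log\det$, and its derivative vanishes exactly when $f(t)=0$. Finally,
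\[
\Sigma^{-1}=dd^\top/t+\sum_i(x_i-\theta_id)(x_i-\theta_id)^\top/h_i .
\]
Comparing with $(m+1)M$ in the basis $d,x_1,\ldots,x_m$ gives $(m+1)p_{x_i}/A_i=(1-\theta_i)/h_i$. \done

\apphead{2. Proof of Theorem~\ref{thm:pos}}

By Carath\'eodory's theorem for cones, $\Sigma^{-1}=\sum_{i\in S}z_ix_ix_i^\top$ with $z_i>0$, where the matrices are linearly independent and equality holds in (\ref{kw}) on $S$. Multiplying by $\Sigma$ and taking traces shows that the numbers $p_i=z_iv_i/q$ sum to one. So they form an optimal design, and $q\le|S|\le q(q+1)/2$.

Cases (a) and (b) are immediate. In (c), Lemma~\ref{lem:pairs} shows that $\Sigma$ is a strict local maximum of the determinant on the line. In (d), no two rows of $S$ are parallel, so at most one $c_i$ vanishes. If one does, $S$ splits into blocks of ranks one and two. If none does, apply Lemma~\ref{lem:pairs} with $m=2$ and $d=c_1x_1+c_2x_2=-c_3x_3-c_4x_4$. \done

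\apphead{3. Monodromy of the two systems}

A \emph{core} is a circuit with at least five rows or a system of three pairs. Its \emph{solutions} are the nontrivial complex solutions of (\ref{circ}), or the six roots of (\ref{pairs}).

We use the following standard facts (see Harris (1979)). Let a polynomial system depend analytically on complex parameters, and have a fixed finite number of simple solutions outside a proper analytic subset. Continuation along loops avoiding that subset permutes the solutions, and these permutations form the \emph{monodromy group}. A subfamily not contained in the exceptional subset gives a subgroup. Removing a further proper analytic subset does not change the group. A uniformly small perturbation of a loop does not change its permutation.

Continuation fixes single-valued functions. So the monodromy group is contained in the Galois group over any field of meromorphic functions that contains the coefficients. If a Galois group is transitive on the solutions and not solvable, no solution lies in a radical extension of the base field.

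We say that the weights are \emph{exponential} if $v_x=e^{\ell(x)}$ for a linear form $\ell$. In monodromy statements $\ell$ is complex.

\begin{lemma}\label{lem:mono1}
For $n\ge4$ and generic $\rho$, the system (\ref{circ}) has $2^{n-1}-n$ nontrivial solutions, and its monodromy group is the full symmetric group on them. If $n\ge5$ and each sign occurs at least twice among the $c_i$, the same holds for the family of exponential weights.
\end{lemma}

\pf At $\rho=0$ the solutions are the indicator vectors of the subsets $J$ of $I=\{1,\ldots,n-1\}$. They are simple, and their number is the B\'ezout bound $2^{n-1}$. So the generic number is also $2^{n-1}$, and on a small polydisc $\max|\rho_l|<\epsilon$ the nontrivial solutions are labelled by the sets $J$ with $|J|\ge2$.

Fix $i$, and put $\rho_i=\tau$ and $\rho_l=0$ for $l\ne i$. Then $u_l\in\{0,1\}$ for $l\ne i$. If $j$ of these equal $1$, then
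\[
(1-\tau)u_i^2-(1-\tau+2j\tau)u_i+j(1-j)\tau=0,
\]
with discriminant $D_j=(1-\tau)^2+4j^2\tau$. For $j\ge2$ the zeros of $D_j$ are simple and negative, and no two of the $D_j$ have a common zero. Let $\tau(s)$ be a loop that starts in $(0,\epsilon)$, travels to a small circle about a zero of $D_j$, goes round it and returns by the same path, avoiding $0$ and the finitely many exceptional values. Its permutation $\pi_{ij}$ exchanges $J$ and $J\cup\{i\}$ whenever $i\notin J$ and $|J|=j$, and fixes the other labels.

Now $\pi_{i,n-2}$ is the transposition $(I\setminus\{i\},\,I)$. If $2\le|J|\le n-3$ and $i\notin J$, then $\pi_{i,|J|}$ conjugates the transposition $(J\cup\{i\},\,I)$ into $(J,\,I)$. By downward induction the group contains every $(J,\,I)$, so it is symmetric.

For exponential weights, the values $\eta_l=\ell(x_l)$ are subject only to $\sum c_l\eta_l=0$. Choose the index $n$ in a sign class with at least three members, and set $\eta_n=0$. Then $\rho_l=(c_l/c_n)^2e^{\eta_l}$. For any $i<n$, both signs occur among the $c_l$ with $l\ne i,n$. So there is a real vector $g\perp c$ with $g_i=g_n=0$ and all other entries negative. Take also a real $\tilde g\perp c$ with $\tilde g_i=1$ and $\tilde g_n=0$. Since $\tau(s)$ does not wind round $0$,
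\[
\eta(s)=Tg+\log\{\tau(s)c_n^2/c_i^2\}\,\tilde g
\]
is a closed loop. As $T\to\infty$, its image in $\rho$-space tends uniformly to the loop used above, so for large $T$ it induces $\pi_{ij}$. The base points of all these loops lie in the convex set of real $\eta\perp c$ with $\eta_n=0$ and all $\rho_l<\epsilon$. They can therefore be joined without changing the labels, and every $\pi_{ij}$ belongs to the group. \done

\begin{lemma}\label{lem:mono2}
Consider three pairs with $x_i+y_i=d$ for all $i$, or with $x_i-y_i=d$ for all $i$. For the family of exponential weights, the monodromy group of $f=tR'-2R$ is transitive and not solvable. Hence the same holds for any three pairs with arbitrary weights.
\end{lemma}

\pf Fix the value of $\ell(d)$. In the first case $A_i=\lambda e^{\alpha_i}$ and $B_i=\lambda e^{-\alpha_i}$, with $\alpha\in\C^3$ free and $\lambda\ne0$ at our disposal. Taking $\lambda=\mathrm i/2$ gives
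\[
Q_i=(t-b_i)^2+1,\qquad b_i=\mathrm i\cosh\alpha_i .
\]
In the second case $A_i=\lambda^2e^{\alpha_i}$ and $B_i=e^{\alpha_i}$. Taking $(\lambda+1)^2=-2(\lambda-1)^2$ gives
\[
Q_i=(t-b_i)(t+2b_i),\qquad b_i=(\lambda-1)^2e^{\alpha_i}.
\]
We first show that the monodromy group $G$ over $(b_1,b_2,b_3)\in\C^3$ is $2$-transitive.

Fix $b_1,b_2$ and put $P=Q_1Q_2$ and $U=tP'-2P$, so that $f=Q_3U+tPQ_3'$. We make two choices of $(b_1,b_2)$: in the first case $(1,2)$ and $(1+\mathrm i,1-\mathrm i)$, and in the second case $(1,2)$ and $(1,-2)$. Always $P$ is real and $P(0)\ne0$. For the first choice its roots are simple. For the second it has one double root $t_0$ and two simple roots.

The polynomial $f$ is quadratic in $b_3$. Its discriminant in the two cases is
\[
4(t^2P^2-U^2)\qquad\text{and}\qquad t^2\{9(tP'-P)^2-8P^2\}.
\]
The former is negative at $0$ and positive for large $t$. The latter is positive at $t=1$, and negative at a critical point of $P/t$ between the two positive roots of $P$. A real polynomial that changes sign is not a square in $\C(t)$. So $f$ is irreducible as a polynomial in $b_3$ over $\C(t)$.

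The greatest common divisor of its coefficients is $\gcd(U,tP)$, which is $1$ for the first choice and $t-t_0$ for the second. By Gauss's lemma, $f$ is an irreducible sextic over $\C(b_3)$ for the first choice, and $t-t_0$ times an irreducible quintic for the second. Thus $G$ is transitive and has a subgroup with orbits of sizes $1$ and $5$. So it is $2$-transitive.

A minimal normal subgroup $G_0$ of $G$ is then transitive. It is nonabelian, because $6$ is not a prime power, and so it is perfect. Away from finitely many hyperplanes, $\alpha\mapsto b$ is a composition of at most two regular coverings with abelian covering groups. Each replaces the monodromy group by a normal subgroup with abelian quotient. Hence the group over $\alpha$ contains $G_0$. \done

\apphead{4. Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:circuit}}

The next lemma is a small case of the structure theory of matroids with short circuits (see Maia and Lemos (2001)). We prove it directly.

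\begin{lemma}\label{lem:core}
Every block of rank at least four contains a core.
\end{lemma}

\pf Let $C$ be a largest circuit in the block, with relation $\sum c_ix_i=0$, and suppose $|C|\le4$. Put $V=\spn C$. Some rows of the block lie outside $V$, and by connectedness their span meets $V$ nontrivially. Let $Y$ be a minimal set of such rows with $\spn Y\cap V\ne0$. Then $Y$ is independent, $|Y|\ge2$, and $\spn Y\cap V$ is spanned by a vector $d$ involving every row of $Y$.

Write $d=\sum_Cd_ix_i$ and partition $C$ by the value of $d_i/c_i$. There are at least two classes, since $d\neq0$. The relations on $C\cup Y$ form a space of dimension two. Those vanishing on a class $K$ form a line, with support $Y\cup(C\setminus K)$. This set is therefore a circuit, and the choice of $C$ gives $|K|\ge|Y|\ge2$. So there are exactly two classes, and they and $Y$ all have size two. These three pairs form a core. \done

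Let $S$ consist of a core together with further rows that form a basis modulo the span of the core. The matrices $xx^\top$, $x\in S$, are linearly independent. Indeed, if $\sum t_xxx^\top=0$, then $(t_x\,x^\top g)_x$ is a relation on $S$ for every vector $g$. This gives $t_x=0$ outside the core. A row $x$ of the core has a nonparallel partner $y$ such that every relation vanishing at $y$ vanishes at $x$. Taking $g$ orthogonal to $y$ but not to $x$ gives $t_x=0$.

Call such an $S$ \emph{stable} at $v$ if it is the support of an optimal design and (\ref{kw}) is strict outside $S$. The optimal design is then unique and is a linear function of the optimal $M$, with coefficients continuous in $v$. The optimal $M$ is continuous in $v$, by uniqueness and compactness. Hence stability is an open condition. It is also unaffected by a common scaling of the weights. When $S$ is stable, the design restricted to the core is a rational multiple of the optimal design for the core alone. So, by Lemmas~\ref{lem:circ} and~\ref{lem:pairs},
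\begin{equation}\label{star}
\text{one solution of the core is a rational function of $\bp$ and $v$ over $\Q$.}
\end{equation}

We use Hilbert's irreducibility theorem in the following form (Lang (1983), Chapter 9). For a finite Galois extension of $\Q(z_1,\ldots,z_m)$, the rational points at which specialization preserves the Galois group are dense in $\R^m$, and remain so after a proper algebraic subset is removed.

In Theorem~\ref{thm:main}, (a) implies (b) by Theorem~\ref{thm:pos}, and (b) clearly implies (c). Suppose (a) fails. Extend a core from Lemma~\ref{lem:core} to a set $S$ as above, and put $\Sigma=(\sum_Sxx^\top)^{-1}$. Take $v_x=x^\top\Sigma x$ on $S$ and $v_x>x^\top\Sigma x$ elsewhere. The design $p_x=v_x/q$ on $S$ satisfies (\ref{kw}), so $S$ is stable on an open set of weights.

By Lemmas~\ref{lem:mono1} and~\ref{lem:mono2}, the Galois group of the solutions of the core over $\Q(v)$ is transitive and not solvable. By Hilbert's theorem the same is true over $\Q$ for a dense set of rational weights. At those in the open set, (\ref{star}) shows that $\bp$ is not expressible by radicals.

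Corollary~\ref{cor:circuit} follows in the same way from Lemmas~\ref{lem:circ} and~\ref{lem:mono1}, since $\Q(\bp)=\Q(u_1,\ldots,u_{n-1})$. \done

\apphead{5. Proof of Theorem~\ref{thm:link}}

A set of rows of rank $r$ in a two-level matrix is determined linearly by $r$ of its columns, one of which can be taken to be the intercept. It can thus be identified with a subset of the $(r-1)$-cube. It follows that every circuit has at least four rows. A circuit with four rows is a \emph{parallelogram} $x+y=\tilde x+\tilde y$, and its span contains no other row. The coefficients of any circuit sum to zero, and each sign occurs at least twice, because no vertex of a cube is a convex combination of other vertices.

A \emph{flat} is the set of all rows in some subspace. Blocks are flats, and the flat spanned by a connected set is connected. Let $F$ be a connected flat whose rank $r$ is smallest subject to $r\ge4$. Then
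\begin{equation}\label{minimal}
\text{every connected subset of $F$ of rank at least four spans $F$.}
\end{equation}

\begin{lemma}\label{lem:exp}
In the $r$-parameter model with rows $F$, some core spanning $F$ is stable at some real exponential weights. If this core consists of three pairs, it has one of the two forms in Lemma~\ref{lem:mono2}.
\end{lemma}

\pf We use $\ell=T\gamma+\gamma_0$, with fixed linear forms $\gamma,\gamma_0$ and $T\to\infty$. Unless stated otherwise, $\gamma_0=0$. Call $\gamma(x)$ the \emph{level} of $x$. A spanning core $S$ is stable for large $T$ if
\begin{enumerate}
\item[(i)] for large $T$, the optimal design for $S$ alone has full support, and
\item[(ii)] each $y\in F\setminus S$ is a combination $\sum\lambda_xx$ of rows of $S$ of strictly lower level.
\end{enumerate}
Indeed, that design then has $(y^\top\Sigma y)^{1/2}\le\sum|\lambda_x|v_x^{1/2}=o(v_y^{1/2})$.

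For a circuit, (i) holds when the largest $a_i$ occurs at least twice, by Lemma~\ref{lem:circ}. For three pairs it holds when $A_i=B_i$ for all $i$. In that case exchanging the members of one pair is a linear symmetry of the problem, so they receive equal mass, and no pair can be omitted from a spanning set.

\smallskip\noindent{\bf (1)} Suppose $r=4$ and $|F|\ge6$. Identify $F$ with the cube $\{0,1\}^3$, with coordinates $\xi_1,\xi_2,\xi_3$, less at most two vertices. Up to symmetry there are three possibilities.
\begin{itemize}
\item Two opposite vertices are missing. Then $F$ consists of three pairs with a common sum. Take $S=F$ and $\gamma=0$.
\item The missing vertices, if any, lie in $\{110,111\}$. The other six form three pairs with a common difference. Take these as $S$, and $\gamma=\xi_1+\xi_2$.
\item The vertices $101$ and $011$ are missing. Take the circuit $S=\{000,100,010,001,111\}$, with coefficients $(2,-1,-1,-1,1)$, and $\gamma=\xi_1+\xi_2-\xi_3$. Its levels are $0,1,1,-1,1$, and $110$ has level $2$.
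\end{itemize}
In each case (i) and (ii) hold.

\smallskip\noindent{\bf (2)} Suppose we are not in case (1). By (\ref{minimal}), two distinct parallelograms in $F$ then share at most one row. For $B\subset F$, let $\cl B$ be the smallest superset of $B$ that contains the fourth row of a parallelogram whenever it contains three. If $B$ is independent and does not span $F$, then $\cl B=F\cap\spn B$, since by (\ref{minimal}) all circuits in that flat are parallelograms.

When all levels are distinct, define the \emph{greedy basis} by scanning $F$ in increasing order of level and keeping each row that is independent of its predecessors. It is constant on each chamber cut out by the hyperplanes $\gamma(x)=\gamma(y)$. Let $B$ and $\tilde B$ be the greedy bases of two adjacent chambers. We claim that either $\cl B=\cl\tilde B$ or the lemma holds.

Take a generic $\gamma$ on the common wall. The differences of all tied pairs are parallel. Having entries in $\{0,\pm2\}$, they agree up to sign. So at most two rows share a level, and two tied pairs form a parallelogram. Let $h$ be the least level such that the rows of level at most $h$ span $F$, and let $L$ be the set of rows below level $h$. Each of $B,\tilde B$ consists of a basis of $L$ and some rows of level $h$, so both closures contain $L$. If the two bases use the same rows of level $h$, the closures agree.

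Otherwise level $h$ consists of two rows $x,y$, with $B=B_0\cup\{x\}$ and $\tilde B=\tilde B_0\cup\{y\}$, where $B_0,\tilde B_0\subset L$. If there is a tie in $L$, it forms a parallelogram with $x,y$, and again the closures agree. If not, then $B_0=\tilde B_0$, and the unique circuit $S$ in $B_0\cup\{x,y\}$ contains $x$ and $y$. If $|S|=4$, the closures agree. If $|S|\ge5$, then $S=B_0\cup\{x,y\}$ by (\ref{minimal}). Condition (ii) holds above level $h$ because $S$ spans, and in $L$ by the greedy rule. Choose $\gamma_0$ so that $a_x=a_y$. These are the largest $a_i$ for large $T$, so (i) holds too. This proves the claim.

\smallskip\noindent{\bf (3)} It remains to treat the case where all greedy bases have the same closure. Every row is a vertex of the convex hull of $F$, so it comes first in some chamber. Hence $\cl B=F$, and $F$ arises from a basis $B$ by adding one row at a time through parallelograms $P_1,P_2,\ldots$.

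If these were pairwise disjoint, each would have three rows in $B$, and $F$ would split into blocks of rank at most three. So two of them meet. Their union is connected, has seven rows and has rank four or five. By (\ref{minimal}), and because we are not in case (1), $r=5$.

Now $P_1$ contains three of the five rows of $B$. So $P_2$ contains the other two and exactly one row $z$ of $P_1$. A third parallelogram would share two rows with $P_1$ or $P_2$, which is impossible. Thus $F=P_1\cup P_2$, and its relations are generated by
\[
z=x_1+x_2-x_3=y_1+y_2-y_3 .
\]
Give $x_1,x_2,y_1,y_2$ level $1$, give $x_3,y_3$ level $0$, and give $z$ level $2$. The circuit $S=F\setminus\{z\}$ satisfies (i) and (ii). \done

The functions $v$ of the four links are entire and have two further properties.
\begin{enumerate}
\item[(L1)] There are real sequences $T_m$ and $\kappa_m\ne0$ such that $v(T_m+s/\kappa_m)/v(T_m)\to e^s$ locally uniformly in $s\in\C$.
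\item[(L2)] For real $a,\tilde a\ne0$ and real $b,\tilde b$, as $T\to\infty$, we have $v(Ta+b)\to\infty$, and the ratio $v(Ta+b)/v(T\tilde a+\tilde b)$ has a limit in $[0,\infty]$. The limit is $0$ or $\infty$ unless $|a|=|\tilde a|$, and differs from $1$ unless $(a,b)=\pm(\tilde a,\tilde b)$.
\end{enumerate}
Both follow from (\ref{links}). For the logit link, $v$ is even and $v\sim e^{\eta}$ as $\operatorname{Re}\eta\to\infty$; take $T_m=m$ and $\kappa_m=1$. For the probit link, $v$ is even and $v\sim\sqrt{2\pi}\,e^{\eta^2/2}/\eta$ in a sector about the positive axis; take $T_m=\kappa_m=m$. For the complementary log-log link, $v\sim e^{-\eta}$ as $\operatorname{Re}\eta\to-\infty$ and $\log v\sim e^\eta$ as $\eta\to+\infty$; take $T_m=-m$ and $\kappa_m=-1$. The log-log link is its reflection.

\smallskip\noindent\emph{From exponential weights to the link.} Let $S_0$ be the core given by Lemma~\ref{lem:exp}. Because of the intercept, $\eta(x)=T_m+\ell(x)/\kappa_m$ is a linear predictor whenever $\ell$ is a linear form. By (L1), after a common scaling, $v(\eta(x))$ tends to $e^{\ell(x)}$ locally uniformly in $\ell$. This has two consequences. First, $S_0$ is stable in the model $F$ for a nonempty open set of real linear predictors on $V=\spn F$. Second, we can transfer finitely many loops generating the group in Lemma~\ref{lem:mono1} or~\ref{lem:mono2}. So the monodromy group of the solutions of $S_0$ over $\beta\in\C^q$ is transitive and not solvable.

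\smallskip\noindent\emph{From $F$ to $X$.} Choose $\beta^\circ\in\R^q$ whose predictor on $V$ lies in that open set, and with $(x\pm y)^\top\beta^\circ\ne0$ for all distinct rows $x,y$. Choose $\gamma\perp V$ such that $x^\top\gamma\ne0$ for rows $x\notin V$, and $(x\pm y)^\top\gamma\ne0$ whenever $x\pm y\notin V$. Put $\beta=\beta^\circ+T\gamma$. The weights on $F$ do not depend on $T$.

By (L2), the rows outside $F$ have $v_x\to\infty$, and for large $T$ these values are in a fixed strict order. Scan these rows in increasing order of $v_x$, keeping a basis $b_1,\ldots,b_{q-r}$ modulo $V$. Give each $b_j$ mass $1/q$, and give total mass $r/q$ to the optimal design on $F$, whose matrix in (\ref{kw}) we denote by $\Sigma_F$. For $y=g+\sum\lambda_jb_j$ with $g\in V$,
\[
y^\top\Sigma y=g^\top\Sigma_Fg+\sum_j\lambda_j^2v_{b_j}.
\]
Hence (\ref{kw}) holds with equality on $S=S_0\cup\{b_1,\ldots,b_{q-r}\}$ and strictly on $F\setminus S_0$. For any other row $y$, only those $b_j$ that precede $y$ occur in the sum. If $y\equiv\pm b_j$ modulo $V$ for some $j$, then $y^\top\Sigma y=v_{b_j}+O(1)$, while $\lim v_y/v_{b_j}>1$. Otherwise $y^\top\Sigma y=o(v_y)$. So $S$ is stable for large $T$, and hence on a nonempty open set $\mathcal U\subset\R^q$.

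\smallskip\noindent\emph{Conclusion.} Suppose an expression as in (a) agrees with $\bp(\beta)$ on a subset of $\mathcal U$ that is not null. By (\ref{star}), a solution of $S_0$ agrees there with an expression of the same kind. Outside a null set both have locally finitely many analytic branches, so some two branches coincide identically. That solution then lies in a radical extension of the field of meromorphic functions on $\C^q$. This is impossible, since its Galois group over that field is transitive and not solvable. This proves (a).

For the logit link, every $v_x$ is a rational function over $\Q$ of the variables $z_j=e^{\beta_j}$. The Galois group over $\Q(z)$ contains the monodromy group. Hilbert's theorem and (\ref{star}) give (b). \done

\apphead{6. Proofs of Theorem~\ref{thm:2k} and Corollary~\ref{cor:hier}}

The column space $\mathcal C$ of $X$ is spanned by the characters $\chi_e$, $e\in E$, of the group $\{\pm1\}^k$. A set of runs is a union of blocks exactly when multiplication by its indicator preserves $\mathcal C$. The functions $g$ with $g\,\mathcal C\subset\mathcal C$ form an algebra, which therefore consists of the functions constant on blocks. On the other hand, $g=\sum g_h\chi_h$ has this property exactly when $g_h=0$ for $h\notin H$. So there are $|H|$ blocks. Changes of sign of the factors preserve $\mathcal C$ and permute the blocks transitively, so each block has rank $q/|H|$. Theorem~\ref{thm:2k} follows from Theorems~\ref{thm:main} and~\ref{thm:link}.

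Let $E$ be hierarchical and contain all main effects, so that it generates the group of all effects. If $E$ is a union of one or two cosets of $H$, it is a subgroup, and hence the full model. If it is a union of three cosets, then $H$ has index four, and the omitted effects form a coset $K$ that is closed under taking supersets.

Let $e$ be a minimal member of $K$. For $j\notin e$ we have $e\cup\{j\}\in K$, so $\{j\}\in H$. A second minimal member would contain some $j\notin e$, and removing $j$ would give a smaller member of $K$. So $K$ consists of all supersets of $e$, and $|K|=2^{k-2}$ gives $|e|=2$. Conversely, for such a model $H$ contains all effects disjoint from $e$, so $q\le3|H|$. \done

\section*{References}
\begin{description}
\item Am\'endola, C., Coons, J. I., Grosdos, A. and R\"ottger, F. (2026). Algebraic statistics of H\"usler--Reiss graphical models in multivariate extremes. arXiv:2603.02191.
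\item Bajaj, C. (1988). The algebraic degree of geometric optimization problems. \emph{Discrete and Computational Geometry}, {\bf 3}, 177--191.
\item Chernoff, H. (1953). Locally optimal designs for estimating parameters. \emph{Annals of Mathematical Statistics}, {\bf 24}, 586--602.
\item Cox, S., Misra, P. and Semnani, P. (2024). Homaloidal polynomials and Gaussian models of maximum likelihood degree one. arXiv:2402.06090.
\item Harris, J. (1979). Galois groups of enumerative problems. \emph{Duke Mathematical Journal}, {\bf 46}, 685--724.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, {\bf 12}, 363--366.
\item Lang, S. (1983). \emph{Fundamentals of Diophantine Geometry}. Springer, New York.
\item Maia, B. and Lemos, M. (2001). Matroids having small circumference. \emph{Combinatorics, Probability and Computing}, {\bf 10}, 349--360.
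\item Mandal, A., Yang, J. and Majumdar, D. (2010). Optimal designs for two-level factorial experiments with binary response. arXiv:1003.1557. Journal version: Yang, Mandal and Majumdar (2012), \emph{Statistica Sinica}, {\bf 22}, 885--907.
\item Oxley, J. (2011). \emph{Matroid Theory}, Second Edition. Oxford University Press.
\item Sturmfels, B. and Uhler, C. (2010). Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry. \emph{Annals of the Institute of Statistical Mathematics}, {\bf 62}, 603--638.
\item Tong, L., Volkmer, H. W. and Yang, J. (2014). Analytic solutions for D-optimal factorial designs under generalized linear models. \emph{Electronic Journal of Statistics}, {\bf 8}, 1322--1344. Numbering as in arXiv:1306.5289.
\item Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. \emph{Statistica Sinica}, {\bf 26}, 385--411.
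\end{description}

\end{document}
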